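# Sampled losses for latent variable structured prediction: optimal accuracy without counting the search space

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-margin structured prediction with latent variables maximizes a loss over an exponentially large search space. Bello and Honorio proposed maximizing over random samples instead. For $s$-sparse parameters, they bounded the Gibbs decoder distortion by the sampled loss, up to an accuracy of order $\sqrt{s}\log^2 n/\sqrt n$ that also grows with the search space. We prove a bound governed by the sampler. If each random seed can reach at most $K$ structures and finds a near-worst margin violation with probability $q$, the leading term is $B\sqrt{\log(eK/q)/n}$, where $B$ bounds the product of the feature and parameter norms. Sparsity enters only at rate $1/n$, and it is not needed for samplers that tolerate small errors in the scores. The bound improves when the loss is small and allows the latent maximization to be sampled too. We give matching lower bounds. We also show that the assumptions of the original preprint have to be changed.

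## 1 Introduction

Parsing, translation and image matching all require predicting a combinatorial object, often with the help of an unobserved one, such as an alignment. Latent structural SVMs [18] are a standard tool for these tasks. Their objective contains two expensive maximizations: one over all competitors of the true output, and one over all latent explanations of it.

McAllester [15] justified margin losses for structured prediction through Gaussian perturbations of the parameter. Honorio and Jaakkola [7] replaced the maximum over competitors by a maximum over samples from a proposal distribution, and Bello and Honorio [1] added latent variables. The conference version of [1] also uses relaxations to evaluate the objective in polynomial time. Ghoshal and Honorio [4] analyzed a sampled loss under Gumbel perturbations. In these analyses of sampled losses, the parameter is $s$-sparse and the bound contains a term of order at least $\sqrt{s\log(nr)/n}$, where $r$ is the size of the search space.

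For losses without sampling, Cortes et al. [2] gave bounds based on factor graphs. Mustafa et al. [16] made the dependence on the number of labels logarithmic. They removed it in expectation for convex losses, a condition that latent variable objectives do not meet. Sampled negatives were studied by Reddi et al. [17], whose bounds depend on the number of classes, and by Lei et al. [14], whose bounds are logarithmic in the number of negatives. Both draw the candidates independently of the parameter. For binary halfspaces, Larsen and Schalburg [12] found the optimal margin bound, matching a lower bound of Grønlund et al. [5].

**Contributions.** Our main result, Theorem 2, improves Theorem 2 of [1] in four ways.

1. The size $r$ is replaced by $\min\{K/q,2r\}$. This holds for proposals that adapt to the parameter, such as local search.
2. The cost of sampling falls from order $\sqrt{s/n}$, multiplied by the number of draws, to order $s/n$, up to logarithms. For stable samplers, dense parameters in any dimension are allowed.
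3. The latent maximization may also be sampled, and we control the effect in both directions. This was left open in [1].
4. No factor $\log n$ remains in the leading term, and the rate becomes $(\log n)/n$ at zero loss.

Theorem 3 gives lower bounds for both error terms and for the number of draws.

We use a coverage assumption in place of Assumptions 1 and 2 of [1]. Some change is unavoidable, because Theorem 2 of the May 2018 preprint is false as stated (Appendix B). Claim 1 derives coverage from repaired forms of those assumptions. We have not optimized the constants.

## 2 Background

Let $S=(z_1,\dots,z_n)$, with $n\ge2$, be an i.i.d. sample from a distribution $D$ of examples $z=(x,y)$. Each input has a set $\mathcal Y_x\times\mathcal H_x$ of at most $r<\infty$ feasible pairs $c=(y',h')$, where $y\in\mathcal Y_x$. The distortion is $d(y,c)\in[0,1]$. Features $\Phi(x,c)\in\mathbb R^k$ have nonnegative entries, as do the part counts of [1], and satisfy $\|\Phi(x,c)\|_2\le\gamma$ with $\gamma\ge1$. We fix $B\in[1,\sqrt n]$ and a parameter set
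$$\mathcal W\subseteq\{w\ne0:\gamma\|w\|_2\le B\}.$$

The *score* of $c$ is $\Phi(x,c)\cdot w$. The decoder $f_w(x)$ returns a pair of highest score, and its distortion is $L(w,D)=\mathbb E\,d(y,f_w(x))$. We use the Gibbs decoder distortion of [1]:
$$L(Q(w),D)=\mathbb E_{w'\sim Q(w)}L(w',D),\qquad Q(w)=\mathcal N(\alpha w,I),\qquad \alpha=\gamma\sqrt{8\log(rn/\|w\|_2^2)}.$$

The margin of a pair is
$$m(z,c,w)=\max_{h\in\mathcal H_x}\Phi(x,y,h)\cdot w-\Phi(x,c)\cdot w .$$
For a threshold $\theta$, let
$$v_\theta(z,c,w)=d(y,c)\,\mathbb 1[m(z,c,w)\le\theta],\qquad V_\theta(z,w)=\max_c v_\theta(z,c,w).$$
We write $L_\theta(w,S)$ and $L_\theta(w,D)$ for the empirical and true means of $V_\theta$. Thus $L_1(w,S)$ is the slack re-scaling loss. We omit $z$ and $w$ when they are clear. The symbols $C$ and $c_0$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions.

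**The earlier bound.** Let $\ell$ bound the number of features that are nonzero on some feasible pair of some training input. The proposal in [1] returns a pair of distortion one with probability at least $1-\beta$, and is sampled $\Theta(\max\{1/\log(1/\beta),B^2\}\log n)$ times per example. For $s$-sparse parameters and constant confidence, the stated accuracy is of order
$$\sqrt{\frac{B^2\log(rn)}n}+\max\Big\{\frac1{\log(1/\beta)},B^2\Big\}\sqrt{\frac{s\log(\ell nr)\log^3n}{n}}. \tag{1}$$

## 3 The maximum loss over the whole search space

We first show that the existence of a good sampler improves the bound for the exact loss, even if the sampler is never run.

A *sampler of reach $K$* has three components:

- a random seed $\omega$, whose law may depend on $z$ but not on $w$;
- a set $\mathcal C(z,\omega)$ of at most $K$ feasible pairs;
- a rule that receives $z$, $\omega$ and the scores on $\mathcal C(z,\omega)$, and returns two members of that set: a *competitor* $\hat c$, and an *explanation* $\tilde c=(y,\tilde h)$ of the true output.

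The rule need not read all $K$ scores. In local search, for instance, $\mathcal C$ contains every pair that could be visited from the random starting point.

**Assumption 1 (Coverage).** The sampler *covers* $(z,w)$ with value $q\in(0,1]$ if each of the following three events has probability at least $q$ over the seed:
$$m(\tilde c)\le0.05,\qquad v_{0.8}(\hat c)\ge V_{0.75},\qquad v_{0.95}(\hat c)\ge V_{0.9}. \tag{2}$$
It covers $(z,w)$ with *tolerance* $\zeta\ge0$ if this remains true when a seed is counted only if the event holds for every score vector fed to the rule that is entrywise within $\zeta$ of the true one. The events themselves are always evaluated with the true scores.

The first event is automatic if the latent maximum is computed exactly. The other two are automatic on examples with $V_{0.9}=0$. The assumption in [4] also treats well-predicted examples separately.

We allow coverage to fail on some examples. Given $q$ and $\zeta$, let $U_w$ be the set of $z$ for which $(z,w)$ is not covered. Define
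$$\chi(w)=D(U_w)+\frac1n|\{i:z_i\in U_w\}|,$$
which vanishes when Assumption 1 holds everywhere. For $a\in(0,1]$, let
$$\rho=\min\{K/q,\,2r\},\qquad \Gamma(a)=B^2\log\frac{e\rho}{a}+\log\frac e\delta,\qquad \varepsilon(a)=\sqrt{\frac{a\,\Gamma(a)}n}+\frac{\Gamma(a)}n .$$

**Theorem 1.** *Fix a sampler of reach $K$, values $q$ and $\zeta$, and $\delta\in(0,1)$. With probability at least $1-\delta/2$ over $S$, for all $w\in\mathcal W$ and all $a\in(0,1]$ with $a\ge L_{0.9}(w,S)+\chi(w)$,*
$$L(Q(w),D)\le a+C\varepsilon(a).$$
*The same bound holds for $L_{0.75}(w,D)$ and for $L(w,D)$.*

(All proofs are in Appendix A.)

The arguments of [1, 15] use a perturbation small enough to preserve every score. We instead apply PAC-Bayes to an auxiliary loss that compares two quantiles over the seed. The perturbation then only has to preserve the reachable scores, for all but a fraction $q/2$ of the seeds. This is why $K/q$ replaces $r$. For constant $\rho$, the term $\varepsilon(a)$ has the form of the binary bound in [12].

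## 4 The maximum loss over random competitors and random explanations

**A fully sampled objective.** Draw $N$ seeds for each training example, all independently. For a parameter $w$, let $\hat c_{ij}$ and $\tilde c_{ij}$ be the pairs returned on the $j$-th seed of $z_i$. The objective is
$$L_T(w,S)=\frac1n\sum_{i=1}^n\max_{j\le N}\ d(y_i,\hat c_{ij})\ \mathbb 1\Big[\max_{j'\le N}\Phi(x_i,\tilde c_{ij'})\cdot w-\Phi(x_i,\hat c_{ij})\cdot w\le1\Big].$$
Evaluating it takes $nN$ calls to the sampler. When the explanations are exact, it is the sampled loss of [1].

**Statistical analysis.** The parameter may be chosen after the seeds are seen, so it could steer the sampler away from violations. A positive tolerance limits this effect. So does sparsity, combined with the following local form of the ordering assumption in [1, 7].

**Assumption 2 (Local ordering).** The rule uses the scores on $\mathcal C(z,\omega)$ only through their ordering, including ties.

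**Theorem 2.** *Fix a sampler of reach $K$, values $q\in(0,1]$ and $\delta\in(0,1)$, and an integer $N\ge\frac{40}q\log\frac{2n}q$. Consider either of two cases.*

*(a) Assumption 2 holds, $\zeta=0$, and $\|w\|_0\le s$ on $\mathcal W$. Set $\Lambda=s\log(\ell nNK)$.*

*(b) The tolerance satisfies $0<\zeta\le0.05$. Set $\Lambda=B^2\zeta^{-2}\log(nNK)$.*

*Let $\xi=(\Lambda+\log(e/\delta))/(qNn)$. With probability at least $1-\delta$ over $S$ and the seeds, for all $w\in\mathcal W$ and all $a\in(0,1]$ with $a\ge L_T(w,S)+2\chi(w)$,*
$$L(Q(w),D)\le a+C\big(\varepsilon(a)+\xi\big). \tag{3}$$
*The same bound holds for $L_{0.75}(w,D)$ and for $L(w,D)$. On the same event, for all $w\in\mathcal W$,*
$$L_{0.9}(w,S)-\chi(w)-C\xi\ \le\ L_T(w,S)\ \le\ L_{1.1}(w,S)+\chi(w)+C\xi. \tag{4}$$

To compare with (1), take $\chi=0$, constant $\delta$, and $a=\max\{L_T(w,S),B^2/n\}$. Since $a\Gamma(a)\le\Gamma(1)$ and $\log(nN)\le CqN$, case (a) gives
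$$L(Q(w),D)\le L_T(w,S)+C\sqrt{\frac{B^2\log(e\rho)}n}+\frac{Cs}n\Big(1+\frac{\log(\ell K)}{\log n}\Big). \tag{5}$$
This is of smaller order than (1) even when $K=r$. In case (b), the last term is replaced by $CB^2\zeta^{-2}(1+\log K/\log n)/n$, so neither $s$ nor $\ell$ appears. If $L_T(w,S)=0$, the square root is replaced by $CB^2\log(e\rho n/B^2)/n$.

Inequality (4) answers the question in [1] about randomizing the latent space. Under coverage, sampling both maximizations has no more effect than moving the margin threshold by $0.1$, up to an error $C\xi$.

**Remark 1.** The values $B$ and $q$, and hence $N$, may depend on $w$. A union bound over powers of two adds $\log(4B/q)$ to $\log(e/\delta)$.

**Remark 2 (Approximate inference).** Suppose that the competitor is drawn without using $y$, and that on almost every example it has margin at most $0.75$ with probability at least $q$. The highest-scoring of $N$ fresh competitors then has expected distortion at most $L_{0.75}(w,D)+(1-q)^N$. Since $(1-q)^N\le1/n$, bound (3) also applies to this test-time decoder.

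**Optimality.** The next theorem concerns bounds that hold uniformly over the parameter.

**Theorem 3.**

*(a) Let $(K-1)\lfloor1/q\rfloor\ge2$, $B\ge5$ and $a\in(0,1/2]$. There are a problem, a finite $\mathcal W$ on which $L(w,D)\le a$, and a sampler of reach $K$ with the following properties. The sampler satisfies Assumption 2 and covers every $(z,w)$ with value $q$ and tolerance $0.025$. For every $N$,*
$$\mathbb E\max_{w\in\mathcal W}\big[L(w,D)-L_T(w,S)\big]\ge c_0\min\Big\{a,\ \sqrt{\frac{aB^2}{n}\log\frac{eK}{qa}}\Big\}.$$

*(b) Let $q\le1/2$, and let $s\le n$, $N$ and $J\ge2^{4qN}$ be positive integers. There are a problem with $\ell=sJ+2$ and $B=5$, a finite set $\mathcal W$ of $(s+1)$-sparse parameters, and a sampler of reach $3$ with the following properties. The sampler satisfies Assumption 2 and covers every $(z,w)$ with $\gamma\|w\|_2\le5$, with value $q$ and tolerance $0$. Moreover,*
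$$\mathbb E\max_{w\in\mathcal W}\big[L(w,D)-L_T(w,S)\big]\ge c_0\min\Big\{1,\ \frac{s\log J}{qNn}\Big\}.$$
*For each fixed $w\in\mathcal W$, the expected gap equals $(1-q)^N$.*

*If $n\ge CB^2$, both displayed bounds also hold with $L(Q(w),D)$ in place of $L(w,D)$.*

For constant $\delta$, part (a) matches $\min\{a,\varepsilon(a)\}$. Part (b) matches $\xi$ in Theorem 2(a) whenever $J\ge2^{4qN}$. With $s=n$, it shows that Assumption 2 and coverage alone give no vanishing bound for dense parameters. Its last statement shows that accuracy $O(n^{-1/2})$ requires $N=\Omega(q^{-1}\log n)$. Our number of draws is therefore optimal when $2\le1/q\le n^{O(1)}$.

## 5 Examples

**Proposals from earlier work.** Let $R(w,x)$ be a proposal that depends on $w$ only through the ordering of all scores, as in Assumption 3 of [1].

**Claim 1 (Ordering-based proposals).** *There is a sampler of reach $r$ that satisfies Assumption 2, returns exact explanations, and has $\hat c\sim R(w,x)$. It covers $(z,w)$ with tolerance $0$ if $V_{0.9}=0$. It also does so if $\mathbb P_R[d=1]\ge1-\beta$ and one of the following holds:*

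*(i) $\mathbb E_R[m]\le1/2$ and $q\le1-\beta-\exp(-0.09/(\gamma^2\|w\|_2^2))$;*

*(ii) $\mathbb E_R[m\mid d=1]\le1/2$ and $q\le(1-\beta)/(8B)$.*

*The low norm assumption of [1] implies the condition on the mean in (i). For $d=\mathbb 1[y'\ne y]$ and $\|w\|_2\le(1-\beta)\sqrt n$, it also implies the one in (ii).*

Case (i) is the direct repair of the argument in [1] by a union bound. We recall a similar repair in the conference version and claim no credit for it. For fixed $\beta$, case (ii) needs $O(B\log n)$ draws, compared with order $B^2\log n$ in [1].

**Proposals that ignore the parameter.** This class includes uniform sampling.

**Claim 2 (Fixed proposals).** *A sampler that does not read the scores can be given reach $2$, and its coverage does not depend on the tolerance. If the feasible pairs of each input can be split into $J$ groups of feature diameter at most $\gamma/(20B)$, then one such sampler covers all $z$ and all $w\in\mathcal W$ with $q=1/J$.*

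For fixed proposals, Theorem 2(b) gives accuracy $O(B\sqrt{\log(e/q)/n})$ at constant confidence. This holds for dense parameters and for output and latent spaces of any finite size.

**Local search.** Suppose that $\hat c$ and $\tilde c$ are each found by a search that starts at a pair determined by the seed. Each search makes $\tau$ moves. A move selects one of at most $b$ neighbors, which include the current pair.

**Claim 3 (Greedy and softmax search).** *The reach is at most $2b^\tau$. Greedy moves satisfy Assumption 2. If moves are instead drawn with probability proportional to $\exp(\kappa\cdot\text{score})$, with $\kappa>0$, then the seed can be chosen so that coverage with value $q$ and tolerance $0$ implies coverage with value $q/e$ and tolerance $\min\{0.05,1/(2\kappa\tau)\}$.*

For permutations of $p$ items with transpositions as moves, $\log K=O(\tau\log p)$, whereas $\log r=\Theta(p\log p)$.

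**Future directions.** Coverage is an assumption, and we give no efficient way to estimate $\chi(w)$. Such an estimate would make (3) a computable certificate. We also do not know whether the factor $\zeta^{-2}$ in Theorem 2(b) is optimal.

## Appendix A. Detailed proofs

Throughout, $h^*$ maximizes $\Phi(x,y,h)\cdot w$, and $s^*$ is the maximum value.

### A.1 Proof of Theorem 1

We need two lemmas. The first adapts the Gaussian tail argument of [1, 15].

**Lemma 1.** *For $w\in\mathcal W$, we have $L(w,D)\le L_{0.75}(w,D)$ and $L(Q(w),D)\le L_{0.75}(w,D)+B^2/n$.*

*Proof.* The pair $f_w(x)$ has nonpositive margin, which gives the first inequality.

Two nonnegative vectors of norm at most $\gamma$ are at distance at most $\sqrt2\gamma$. Under $Q(w)$, a pair of margin $m>0$ therefore scores at least as high as $(y,h^*)$ with probability at most
$$\exp\Big(-\frac{\alpha^2m^2}{4\gamma^2}\Big)=\Big(\frac{\|w\|_2^2}{rn}\Big)^{2m^2}. \tag{6}$$
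For $m>0.75$, the exponent $2m^2$ exceeds one. By a union bound, the perturbed decoder selects such a pair with probability at most $\|w\|_2^2/n\le B^2/n$. ∎

The second lemma combines the Rademacher view of PAC-Bayes [9, 11] with the contraction argument of [13, Theorem 4.12]. For a family $F=(F_t)_{t\in[0,1]}$ of functions of $z$, write
$$D[F]=\int_0^1\mathbb E_{z\sim D}F_t(z)\,dt,\qquad S[F]=\int_0^1\frac1n\sum_iF_t(z_i)\,dt.$$

**Lemma 2.** *Fix $\sigma,\lambda>0$, $\delta'\in(0,1)$ and functions $g_t(u,z)\in[0,1]$. Let $\psi$ be nondecreasing and $2$-Lipschitz on $[0,1]$, with $\psi(0)=0$. For $w\in\mathbb R^k$, put*
$$G_t(z)=\mathbb E_{u\sim\mathcal N(w,\sigma^2I)}\,g_t(u,z),\qquad \mathrm{KL}=\frac{\|w\|_2^2}{2\sigma^2}.$$
*With probability at least $1-\delta'$, for all $w$,*
$$D[\psi(G)]-S[\psi(G)]\le4\lambda\big(D[G]+S[G]\big)+\frac{\mathrm{KL}+\log(1/\delta')}{\lambda n}.$$

*Proof.* By Markov's inequality, it suffices to show that $\mathbb Ee^Z\le1$, where
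$$Z=\sup_w\Big\{\lambda n\big(D[\psi(G)]-S[\psi(G)]\big)-4\lambda^2n\big(D[G]+S[G]\big)-\mathrm{KL}\Big\}.$$
The expression is continuous in $w$. By monotone convergence, we may restrict $w$ to a finite set.

Introduce an independent copy $(z_i')$ of $S$. Jensen's inequality moves the averages over this copy and over $t$ outside the exponential, so it suffices to treat a fixed $t$. Write $G_i=G_t(z_i)$ and $G_i'=G_t(z_i')$. Exchanging $z_i$ with $z_i'$ according to independent uniform signs $\epsilon_i$ turns the expression in braces into
$$\sum_i\Big[\lambda\epsilon_i\big(\psi(G_i')-\psi(G_i)\big)-4\lambda^2(G_i'+G_i)\Big]-\mathrm{KL}.$$
This is the average of two processes with the same law. By convexity, it suffices to bound by one the quantity
$$\mathbb E\exp\max_w\Big\{\sum_i\big[2\lambda\epsilon_i\psi(G_i)-8\lambda^2G_i\big]-\mathrm{KL}\Big\}. \tag{7}$$

We next remove $\psi$. Let $\phi$ be nondecreasing and $1$-Lipschitz, with $\phi(0)=0$. Over any finite set of points $(b,p)$ with $p\ge0$,
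$$\max e^{b+\phi(p)}+\max e^{b-\phi(p)}\le\max e^{b+p}+\max e^{b-p}. \tag{8}$$
To see this, let $(b,p)$ and $(b',p')$ attain the two maxima on the left. Their optimality gives $\phi(p)\ge\phi(p')$. If equality holds, then $b=b'$ and we may take the two points to be the same. So we may assume $p\ge p'$. Then
$$\Delta=p-\phi(p)\ \ge\ \Delta'=p'-\phi(p')\ \ge\ 0,\qquad A=e^{b+\phi(p)}\ \ge\ A'=e^{b'-\phi(p')}.$$
Hence $Ae^\Delta+A'e^{-\Delta'}\ge A+A'+A\Delta-A'\Delta'\ge A+A'$, which proves (8).

Apply (8) to one sign at a time, with $p=4\lambda G_i$ and $\phi(p)=2\lambda\psi(p/(4\lambda))$. This replaces $2\lambda\psi(G_i)$ by $4\lambda G_i$ in (7). The Donsker–Varadhan inequality bounds the result by
$$\mathbb E_S\,\mathbb E_{u\sim\mathcal N(0,\sigma^2I)}\prod_i\mathbb E_{\epsilon_i}\exp\big(4\lambda\epsilon_ig_t(u,z_i)-8\lambda^2g_t(u,z_i)\big).$$
Every factor is at most one, because $\cosh(4\lambda g)\le e^{8\lambda^2g^2}$ and $g^2\le g$. ∎

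*Proof of Theorem 1.* Consider the sampler that reads all scores, returns an exact explanation, and returns a maximizer of $v_{0.75}$ or of $v_{0.9}$ according to a fair coin. It has reach $r$ and covers everything with value $1/2$ and tolerance $0$. If $2r<K/q$, we use it in place of the given sampler. We may therefore assume that $\rho=K/q$.

**An auxiliary loss.** For a function $F$ of the seed, define the quantile
$$\langle F\rangle=\sup\{b\in\mathbb R:\mathbb P_\omega[F\ge b]\ge q/2\}.$$
Empty maxima and suprema equal $-\infty$. For $u\in\mathbb R^k$ and $t\in[0,1]$, let
$$A(u,z)=\Big\langle\max_{(y,h)\in\mathcal C(z,\omega)}\Phi(x,y,h)\cdot u\Big\rangle,\qquad A_t(u,z)=\Big\langle\max_{c\in\mathcal C(z,\omega):\,d(y,c)>t}\Phi(x,c)\cdot u\Big\rangle,$$
where the first maximum ranges over pairs with the true output $y$. Set
$$g_t(u,z)=\mathbb 1[A_t(u,z)\ge A(u,z)-0.825].$$

**Its behavior under perturbation.** Fix $\bar a\in\{1,\frac12,\frac14,\dots\}$, and let $u\sim\mathcal N(w,\sigma^2I)$ with
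$$\sigma^{-2}=12800\,\gamma^2\log(16\rho/\bar a).$$
Call a seed *disturbed* if replacing $w$ by $u$ changes some score on $\mathcal C(z,\omega)$ by more than $1/80$. A fixed seed is disturbed with probability at most
$$2K\exp\big(-1/(12800\,\sigma^2\gamma^2)\big)=q\bar a/8.$$
By Markov's inequality, with probability at least $1-\bar a/4$ over $u$, the disturbed seeds have mass less than $q/2$.

Fix such a $u$, and let $z\notin U_w$. Each event in (2) contains undisturbed seeds of mass more than $q/2$. Using the first event for the lower bound, we get
$$s^*-0.05-\tfrac1{80}\le A(u,z)\le s^*+\tfrac1{80}.$$
There are two cases of interest.

- If $V_{0.75}>t$, the second event gives $A_t\ge s^*-0.8-\frac1{80}$. Hence $g_t=1$.
- If $V_{0.9}\le t$, each of the finitely many pairs with $d>t$ has $w$-score below $s^*-0.9$. Hence $A_t<s^*-0.9+\frac1{80}$ and $g_t=0$.

Averaging over $u$, for $z\notin U_w$ we obtain
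$$V_{0.75}>t\ \Rightarrow\ G_t(z)\ge\tfrac34,\qquad V_{0.9}\le t\ \Rightarrow\ G_t(z)\le\tfrac{\bar a}4 .$$
Let $\psi$ be $0$ on $[0,\frac14]$, $1$ on $[\frac34,1]$, and linear in between. Write $S(U_w)$ for the fraction of training examples in $U_w$. Integrating over $t$ gives
$$\begin{aligned}
L_{0.75}(w,D)&\le D[\psi(G)]+D(U_w),\\
S[\psi(G)]&\le L_{0.9}(w,S)+S(U_w),\\
S[G]&\le L_{0.9}(w,S)+S(U_w)+\bar a/4.
\end{aligned} \tag{9}$$

**Concentration.** Let
$$E=6400B^2\log\frac{16\rho}{\bar a}+\log\frac{8}{\bar a\delta}.$$
Apply Lemma 2 twice with $\delta'=\bar a\delta/8$: once to the identity with $\lambda=1/8$, and once to $\psi$ with $\lambda=\min\{1,\sqrt{E/(n\bar a)}\}$. In both cases $\mathrm{KL}+\log(1/\delta')\le E$ on $\mathcal W$. Summed over all $\bar a$, the failure probability is at most $\delta/2$.

Given $w$ and $a$ as in the theorem, choose $\bar a\in[a,2a)$. By (9), $S[G]\le2\bar a$. The first application gives $D[G]\le3S[G]+16E/n$, so
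$$D[G]+S[G]\le8\bar a+16E/n.$$
The second application and (9) now give
$$L_{0.75}(w,D)\le a+33\sqrt{\bar aE/n}+65E/n.$$
Since $E\le C\Gamma(a)$ and $B^2\le\Gamma(a)$, Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

The next lemma uses double sampling, as in the ε-net theorem [6]. We apply it to many training examples jointly, so that the complexity of the parameter set is paid for only once.

Fix $S$. Let "the draw" mean either the competitor throughout or the explanation throughout. For real $t$ and $b$, let
$$O_i(t,b)=\{c:d(y_i,c)\ge t,\ \Phi(x_i,c)\cdot w\ge b\}.$$
A seed *succeeds* for $(i,w,t,b)$ if its draw lies in $O_i(t,b)$ for every score vector within $\zeta$ of the true one. Index $i$ is *missed* at $w$ if, for some $(t,b)$, a random seed succeeds with probability at least $q$, yet none of the $N$ actual draws lies in $O_i(t,b-\zeta)$.

**Lemma 3.** *In either case of Theorem 2, with probability at least $1-\delta/4$ over the seeds, at most $C\xi n$ indices are missed at each $w\in\mathcal W$.*

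*Proof.* Let $\mathcal E$ be the event that at least $M$ indices are missed at some $w$. Draw $N$ independent ghost seeds for each example.

On $\mathcal E$, use the actual seeds to select a witness $w$, together with $M$ missed indices and their thresholds. For each selected index, the number of successful ghost seeds is binomial with mean at least $qN\ge8$. By Chebyshev's inequality, it is at least $qN/2$ with probability at least $1/2$. This happens for all $M$ indices with conditional probability at least $2^{-M}$.

A *labeling* assigns a point of $\mathbb R^2$ to each of the $2nN$ seeds. A *quadrant* is a set $[t,\infty)\times[b,\infty)$. We construct at most $\Pi$ labelings, where $\log\Pi\le C\Lambda$, without using which seeds are ghosts. They will have the following property.

> (∗) For every $w\in\mathcal W$ there is one labeling such that, for all $(i,t,b)$, some quadrant contains every successful seed of $z_i$, and contains no seed of $z_i$ whose draw at $w$ lies outside $O_i(t,b-\zeta)$.

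*Case (a).* At most $2NK$ pairs are reachable from the seeds of one example. The orderings of these pairs, over all examples, are determined by the signs of $H\le2nN^2K^2$ linear forms in $w$. On an $s$-dimensional space there are at most $(2H+1)^s$ sign patterns, zeros included. This follows by induction from the recurrence $f(H,s)\le f(H-1,s)+2f(H-1,s-1)$ for their maximal number. Only $\ell$ coordinates matter, so there are at most $\Pi=(5\ell nN^2K^2)^s$ patterns in total.

Choose a representative $\bar w$ for each pattern. Label every seed by the distortion and the $\bar w$-score of its draw at $\bar w$. A parameter with the same pattern produces the same draws, and orders their scores in the same way within each example. This proves (∗).

*Case (b).* We use the dual Sudakov inequality [13, Section 3.3]. For any seminorm $\|\cdot\|$, a Euclidean ball of radius $R$ can be covered by $\exp(CR^2(\mathbb E\|g\|)^2/\eta^2)$ seminorm balls of radius $\eta$, where $g$ is standard Gaussian. Let $\|u\|$ be the maximum of $|\Phi\cdot u|$ over the at most $2nNK$ reachable feature vectors. Then $\mathbb E\|g\|\le\gamma\sqrt{2\log(4nNK)}$. With $R=B/\gamma$ and $\eta=\zeta/2$, we obtain at most $\Pi=e^{C\Lambda}$ centers.

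For a center $\bar w$ and a seed, consider all draws produced by score vectors within $\zeta/2$ of that of $\bar w$. Label the seed by their least distortion and their least $\bar w$-score. Suppose that $\|w-\bar w\|\le\zeta/2$. If the seed succeeds, all these draws lie in $O_i(t,b)$, so its label lies in $[t,\infty)\times[b-\zeta/2,\infty)$. Conversely, the draw at $w$ is one of these draws. If the label lies in that quadrant, this draw lies in $O_i(t,b-\zeta)$. This proves (∗).

*Counting.* Let $\mathcal E'$ be the event that, for some labeling and some $M$ indices, each of these indices has a quadrant containing at least $qN/2$ of its seeds, all of them ghosts. By (∗),
$$\mathbb P[\mathcal E']\ge2^{-M}\,\mathbb P[\mathcal E].$$

Condition on the double sample, and exchange each actual seed with its ghost partner by an independent fair coin. Quadrants cut out at most $4N^2$ nonempty subsets of $2N$ points. A fixed subset of at least $qN/2$ seeds consists only of ghosts with probability at most $2^{-qN/2}$, independently across indices. Therefore
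$$\mathbb P[\mathcal E]\le\Pi\,\big(8nN^2\,2^{-qN/2}\big)^M.$$

Put $\nu=qN\ge40\log(2n/q)$. We have $8\nu^2\le301e^{0.12\nu}$, and $301n/q^2\le(2n/q)^{4.8}\le e^{0.12\nu}$ because $n\ge2$. Thus $8nN^2\le e^{0.24\nu}$, and $\mathbb P[\mathcal E]\le\Pi e^{-qNM/10}$. Take $M=\lceil10\log(4\Pi/\delta)/(qN)\rceil$. Outside $\mathcal E$, at most $M-1\le C\xi n$ indices are missed. ∎

*Proof of Theorem 2.* Apply Theorem 1, and apply Lemma 3 once to competitors and once to explanations. All three conclusions hold with probability at least $1-\delta$.

Let $z_i\notin U_w$ with $t=V_{0.9}(z_i,w)>0$. The third event in (2) says that $\hat c\in O_i(t,s^*-0.95)$. Unless $i$ is missed, some sampled competitor has distortion at least $t$ and margin at most $0.95+\zeta\le1$. Sampling the explanations can only lower this margin. So the $i$-th summand of $L_T$ is at least $t$, which proves the left side of (4).

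The first event in (2) says that $\tilde c\in O_i(0,s^*-0.05)$. Unless $z_i\in U_w$ or $i$ is missed, some sampled explanation has score at least $s^*-0.1$. Every competitor counted in $L_T$ then has true margin at most $1.1$. This proves the right side of (4).

Let $\xi'=C\xi$ be the error term in (4). Then $a+\xi'\ge L_{0.9}(w,S)+\chi(w)$. If $a+\xi'>1$, bound (3) is trivial. Otherwise apply Theorem 1 at $a+\xi'$. Since $\Gamma$ is decreasing,
$$\varepsilon(a+\xi')\le\varepsilon(a)+\sqrt{\xi'\Gamma(a)/n}\le2\varepsilon(a)+\xi',$$
and (3) follows. ∎

### A.3 Proof of Theorem 3

We begin with a standard estimate.

**Lemma 4.** *Let $X_1,\dots,X_J$ count how many of $n$ i.i.d. samples fall in $J$ disjoint events, each of probability $p\le1/2$. With $\mu=np$,*
$$\mathbb E\max_{l\le J}(\mu-X_l)_+\ge c_0\min\{\mu,\sqrt{\mu\log(eJ)}\}.$$

*Proof.* The variance $v$ of $X_1$ lies in $[\mu/2,\mu]$, and its fourth central moment is at most $v+3v^2$. Hölder's inequality gives
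$$\mathbb E(\mu-X_1)_+=\tfrac12\mathbb E|X_1-\mu|\ge\frac{v}{2\sqrt{1+3v}}\ge c_0\min\{\mu,\sqrt\mu\}.$$
This suffices if $\mu<12$ or $\log J<27$.

Otherwise choose $\eta\le1/2$ with $\eta^2\mu=\min\{\mu/4,(\log J)/9\}\ge3$. The reverse Chernoff bound of [10] states that $\mathbb P[X_l\le(1-\eta)\mu]\ge e^{-9\eta^2\mu}$ whenever $\eta,p\le1/2$ and $\eta^2\mu\ge3$. Here this probability is at least $1/J$. Multinomial counts are negatively associated [8], so all of them exceed $(1-\eta)\mu$ with probability at most $(1-1/J)^J\le1/e$. The expectation is thus at least $(1-1/e)\eta\mu$. ∎

*Proof of Theorem 3(a).* The construction indexes labels by subsets, as in [3], and selects rarely observed inputs, as in [5].

Let $I=\lfloor(B^2-4)/16\rfloor\ge B^2/36$. Take integers $b,J\ge1$ with $2^b\le(K-1)\lfloor1/q\rfloor$ and $Ja\le1$. Each input $(i,j,l)\in[I]\times[b]\times[J]$ has probability $a/(Ib)$. One further input carries the remaining mass. The latent space is a singleton. The true output is always $\star$, with distortion zero. The other outputs are $y'\in\{0,1\}^b$, with distortion one.

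Features are standard basis vectors, so $\gamma=1$. The output $\star$ has feature $\mathbf e_\star$. On input $(i,j,l)$, an output with $y'_j=1$ has feature $\mathbf e_{i,l,y'}$. All remaining features equal $\mathbf e_0$. Let $\mathcal W$ consist of the vectors
$$w=2\mathbf e_\star+4\sum_{i\le I}\mathbf e_{i,l_i,y^{(i)}},\qquad l_i\in[J],\quad y^{(i)}\in\{0,1\}^b.$$
Their norm is at most $B$. The decoder errs exactly on the inputs $(i,j,l_i)$ with $y^{(i)}_j=1$, so $L(w,D)\le a$. On every other input, all wrong outputs have margin $2$. Hence $L_T(w,S)$ is at most the empirical mass of the error set.

Split the wrong outputs into at most $\lfloor1/q\rfloor$ blocks of size at most $K-1$. The sampler picks a uniform block and returns its highest-scoring member, with $\star$ as the explanation. With probability at least $q$, the block contains a best wrong output. Errors of size $0.025$ in the scores then lose at most $0.05$. This gives the stated coverage.

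We use two choices of $(b,J)$.

- Take $J=1$ and $b$ as large as allowed, so that $b\ge c_0\log(eK/q)$. Each of the $Ib$ inputs can be put in the error set or left out. Lemma 4, applied to each input, gives an expected gap of at least $c_0\min\{a,\sqrt{aIb/n}\}$.
- Take $b=1$ and $J=\lfloor1/a\rfloor$. For each $i$, we may put any one of $J$ inputs, or none, in the error set. Lemma 4 gives an expected gap of at least $c_0\min\{a,\sqrt{aI\log(eJ)/n}\}$.

The better of the two choices proves the bound. ∎

*Proof of Theorem 3(b).* The input is uniform on $[s]$. There is a true output $\star$ of distortion zero and a wrong output $\flat$ of distortion one. The latent space is $\{0,1\}^J$. Take $\gamma=2$ and
$$\Phi(x,y',h)=\mathbf e_{y'}+\frac1{50\sqrt J}\sum_{j\le J}h_j\mathbf e_{x,j}.$$
If $\gamma\|w\|_2\le5$, changing $h$ changes a score by at most $0.05$.

A seed consists of a uniform $h$ and an independent coin that shows heads with probability $2q$. Let $\bar h$ be the bitwise complement of $h$. The explanation is $(\star,h)$. The competitor is $(\flat,h)$ if the coin shows heads and $(\star,h)$ scores at least as high as $(\star,\bar h)$. Otherwise it is $(\star,h)$. By symmetry, $\flat$ is returned with probability at least $q$. This gives coverage, with reach $3$.

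Let $\mathcal W$ consist of the vectors
$$w=2\mathbf e_\flat+s^{-1/2}\sum_{x\le s}\mathbf e_{x,j_x},\qquad j_x\in[J].$$
They satisfy $\gamma\|w\|_2=2\sqrt5<5$ and $L(w,D)=1$. An example with input $x$ has sampled loss zero exactly when all its seeds showing heads have $h_{j_x}=0$. For fixed $w$, this has probability $(1-q)^N$.

Let $M=\lfloor\min\{n/s,\ (\log_2J)/(4qN)\}\rfloor\ge1$, and fix $x$.

1. With probability at least $1/2$, the input $x$ occurs at least $M$ times, since a binomial variable is at least the floor of its mean with probability at least $1/2$.
2. Given this, Markov's inequality shows that its first $M$ occurrences have at most $4qNM$ heads in total, with probability at least $1/2$.
3. Given such coins, each $j$ makes all these $M$ losses zero with probability at least $2^{-4qNM}\ge1/J$, independently over $j$. So some $j$ does with probability at least $1-1/e$.

The index $j_x$ can be chosen separately for each $x$. The expected maximal gap is therefore at least $sM/(8n)$, which proves the bound.

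It remains to treat the Gibbs decoder. In both constructions, on an input where $f_w$ errs, every pair with the true output scores at least $2$ below some wrong pair. The calculation in (6) and a union bound give
$$L(Q(w),D)\ge\big(1-(B^2/n)^8\big)L(w,D).$$
The lower bounds are at least $c_0aB/\sqrt n$ in part (a) and $1/(8n)$ in part (b). For $n\ge CB^2$, the correction removes at most half of each. ∎

### A.4 Proofs of the claims

*Proof of Claim 1.* Let the seed store one draw from the proposal for each possible ordering of the scores, ties included. The rule looks up the draw for the observed ordering. The ordering also determines an exact explanation. If $V_{0.9}=0$, coverage is immediate. Otherwise it suffices to show that $\mathbb P_R[d=1,\ m\le0.8]\ge q$.

In case (i), $m$ ranges over an interval of length at most $\sqrt2\gamma\|w\|_2$. Hoeffding's inequality gives $\mathbb P_R[m>0.8]\le\exp(-0.09/(\gamma^2\|w\|_2^2))$. A union bound finishes this case.

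In case (ii), apply Markov's inequality to $m+\sqrt2B\ge0$. Since $B\ge1$,
$$\mathbb P_R[m\le0.8\mid d=1]\ge\frac{0.3}{0.8+\sqrt2B}\ge\frac1{8B}.$$

The low norm assumption states that
$$\big\|\mathbb E_R[\Phi(x,y,h^*)-\Phi(x,\hat c)]\big\|_2\le\frac1{2\sqrt n}.$$
It gives $\mathbb E_R[m]\le\|w\|_2/(2\sqrt n)\le1/2$. For the zero-one distortion, pairs with $d=0$ have $m\ge0$. Hence $\mathbb E_R[m\mid d=1]\le\|w\|_2/(2(1-\beta)\sqrt n)$, as required. ∎

*Proof of Claim 2.* Let $\mathcal C$ consist of the two returned pairs. Errors in the scores do not change them.

For the second statement, let the competitor be a pair of largest distortion in a uniformly chosen group. For the explanation, choose uniformly among the groups that contain a pair with the true output, and return such a pair. Scores within a group differ by at most $0.05$, so each event in (2) has probability at least $1/J$. ∎

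*Proof of Claim 3.* At most $b^\tau$ pairs lie within $\tau$ moves of each starting point. Greedy moves only compare their scores.

For softmax moves, let the seed contain independent standard Gumbel variables for every step and every pair. Move to the neighbor that maximizes $\kappa\cdot\text{score}$ plus its Gumbel variable. If the neighbors have scores $s_c$, then $c$ wins by more than $2\kappa\zeta$ with probability
$$\frac{e^{\kappa s_c-2\kappa\zeta}}{e^{\kappa s_c-2\kappa\zeta}+\sum_{c'\ne c}e^{\kappa s_{c'}}}\ \ge\ e^{-2\kappa\zeta}\,\frac{e^{\kappa s_c}}{\sum_{c'}e^{\kappa s_{c'}}}.$$
Such a move is unaffected by score errors of size $\zeta$. So each path is followed under all such errors with probability at least $e^{-2\kappa\zeta\tau}\ge1/e$ times its original probability. Summing over the paths that realize an event in (2) proves the claim. ∎

## Appendix B. Discussion of the earlier assumptions

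The proof of Theorem 2 in the preprint [1] bounds the probability of $\{d=1\}\cap\{m\le1\}$ from below by the smaller of the two individual probabilities. That inequality holds in the opposite direction. The following example shows that the statement itself fails. We make no such claim about the conference version.

Take one input, a singleton latent space, one feature, and $\mathcal W=\{2\}$. Let $n\ge5$. There are four outputs, of which $y_0$ is the true one.

| Output | $y_0$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|---|
| Feature | $2$ | $1$ | $3$ | $4$ |
| Distortion | $0$ | $1$ | $1/2$ | $1$ |
| Proposal probability | $1/n$ | $1/2$ | $1/2-2/n$ | $1/n$ |
| Margin | $0$ | $2$ | $-2$ | $-4$ |

The maximal distortion assumption holds with $\beta=1/2$. The mean proposed feature equals $2$, so the low norm assumption holds. The proposal does not depend on $w$, so the ordering assumption holds as well. The values $s=1$, $r=\gamma=4$ and $\ell=9$ satisfy the remaining conditions.

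With $O(\log n)$ draws per example, the fraction of examples on which $y_3$ is drawn tends to zero in probability. The sampled loss is therefore at most $1/2+o(1)$, and all remainder terms tend to zero. But the perturbed decoder returns $y_3$ whenever $w'>0$, so $L(Q(w),D)\to1$.

One could instead assume that $\mathbb P_R[d=1,\ m\le1]\ge q$ on every training example. In the setting of Theorem 2(a), Lemma 3 then gives $L_T(w,S)\ge1-C\xi$ for all $w$. The same holds if the latent maximum is replaced by a relaxation, since the lemma allows any score threshold. This yields accuracy $C\xi$, but only because the objective is always close to one. Assumption 1 requires violations to be found only where they exist, which is what allows bound (3) to be small.
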